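# Deterministic Linear-Quadratic Stackelberg Differential Games: Existence of Time-Consistent Open-Loop Solutions on All Horizons Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks when a linear-quadratic leader-follower differential game has a time-consistent open-loop Stackelberg equilibrium. Moon and Yang constructed this equilibrium under the hypothesis that certain nonsymmetric coupled Riccati differential equations (RDEs) are solvable, and left their solvability open. We prove that no algorithm decides whether the equilibrium exists on every horizon, or whether the RDEs are globally solvable. This holds for deterministic games with constant rational coefficients, identity control weights and positive semidefinite state weights, without discounting or mean-field terms. One fixed plant suffices, with only the follower's terminal weight varying; that plant is of large dimension and is not stabilizable. We first construct a class of reaction operators that an optimizing follower can generate. We then show that the set of horizons at which the leader's problem is ill posed can be the zero set of any component, nonzero at the origin, of a solution of a linear differential system with exponential-polynomial coefficients and rational data. Denominators that are powers of $1+\tau^2$ are also allowed, and this makes it possible to encode Hilbert's tenth problem. In the constructed games, arbitrarily small additive noise in one fixed direction turns the first ill-posed horizon into nonexistence on every longer horizon.

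**Index Terms**—Stackelberg differential games, equilibrium control, nonsymmetric Riccati equations, undecidability.

## I. Introduction

A plan is time consistent if its author still wishes to follow it after part of it has been carried out. In standard optimal control this follows from Bellman's principle. It fails for the leader of a Stackelberg game, even when both players have standard objectives [2], [3]. An action announced for a later date influences the follower today, and when that date arrives this reason for the action has disappeared. The classical open-loop Stackelberg equilibrium [4] is therefore a *precommitted* solution.

A decision maker who cannot commit may instead use an *equilibrium control*, from which no infinitesimal deviation is profitable at any time. For linear-quadratic (LQ) problems with one decision maker, the open-loop version of this notion was developed in [5]–[7]. The associated flows of forward-backward equations are solvable on short horizons [8].

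Moon and Yang [1] introduced the notion for LQ Stackelberg differential games, allowing mean-field terms and nonexponential discounting. They obtained a time-consistent equilibrium whenever two systems of nonsymmetric coupled Riccati differential equations (RDEs) are solvable. They checked this hypothesis numerically in two examples and left the general solvability problem open. Necessary and sufficient conditions in terms of Riccati-like recursions were later given for deterministic discrete-time games [9]. Lü, Ma and Wang [10] proved global solvability for a closed-loop analogue under rank or dimension restrictions, and noted in 2026 that the solvability of the equations of [1] was still unclear.

One would like a condition on the coefficients that tells when the equilibrium exists on every horizon. For nonlinear systems, questions of this kind can be undecidable [11]. Examples are global existence [12] and global asymptotic stability [13] for polynomial vector fields. Deterministic time-invariant LQ problems normally lead to much simpler objects. For instance, the horizons at which an open-loop Nash game is ill posed are the zeros of an exponential polynomial [14]. Whether such a function has a zero is the continuous Skolem problem [15], [16], for which we know of no undecidability result.

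### A. Problem Statement and Main Results of the Paper

We take the simplest subclass of the model of [1]. The coefficients are constant, there is no discounting and no mean-field term, and the noise is absent or additive. The hierarchy is then the only source of time inconsistency. Our results are the following.

(i) We construct a class of reaction operators that a follower with a terminal cost can generate (Proposition 1).

(ii) We characterize the *singular horizons*, at which the deterministic game is ill posed, and relate them to the RDEs of [1] (Theorem 1).

(iii) Let $w$, with $w(0)=1$, be a component of a solution of a linear differential system with rational data, whose coefficients are exponential polynomials divided by powers of $1+\tau^2$. We construct a game with constant rational coefficients whose singular horizons are exactly the positive zeros of $w$ (Theorem 2).

(iv) Existence of the equilibrium on all horizons is undecidable for deterministic games. So are existence on all sufficiently long horizons and global solvability of the leader's RDEs. The plant and the leader's cost can be fixed once and for all (Theorem 3 and Corollary 1).

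Hence global solvability of the RDEs of [1] has no necessary and sufficient condition that can be checked by a finite computation. Our state weights are semidefinite, as [1] permits, and our plants are not stabilizable. We make no undecidability claim for a single prescribed horizon.

Item (ii) follows the standard spike variation argument of [1], [5], [6] and Radon's lemma [17]. The main new step is (iii). It uses the difference between the follower's reaction to an anticipated action and to an unanticipated one. The number-theoretic part of (iv) adapts Richardson's method [18] to the functions available in (iii). The constant $\pi$ was removed from Richardson's theorem, for a different class of functions, by Laczkovich [19].

Section II formulates the game. Sections III and IV treat the follower and the leader. Section V gives examples, and Section VI concludes. Three proofs are placed in the appendices.

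*Notation:* Let $|x|_S^2=x^\top Sx$. For functions on $[0,\infty)$, put
$$(f*g)(\tau)=\int_0^\tau f(\tau-\theta)g(\theta)\,d\theta,\qquad \mathcal If=1*f,\qquad q(\tau)=1+\tau^2 .$$
Let $\mathcal E$ be the set of *exponential polynomials with rational data*, that is, functions $c^\top e^{\Lambda\tau}b$ with $c,\Lambda,b$ rational. It is a $\mathbb Q$-algebra that contains $\mathbb Q[\tau]$ and is closed under differentiation and $\mathcal I$. Every matrix over $\mathcal E$ is the impulse response $Ce^{\Lambda\tau}B$ of a linear system with rational matrices. For an algebra $\mathcal S$ of functions, $\mathcal S[\lambda]$ denotes the polynomials in a real parameter $\lambda$ with coefficients in $\mathcal S$.

## II. Problem Statement

On a horizon $[0,T]$, the state satisfies
$$dx(s)=[Ax(s)+B_1u(s)+B_2v(s)]\,ds+\sigma\,dW(s),\qquad x(0)=\xi\in\mathbb R^n. \tag{1}$$
Here $u$ is the leader's control, $v$ is the follower's control, $\sigma\in\mathbb R^n$, and $W$ is a scalar Brownian motion. Controls are square integrable and adapted to the augmented filtration of $W$, and $\mathbb E_t$ denotes conditional expectation. Our main case is the *deterministic game*, in which $\sigma=0$ and the filtration is taken to be trivial.

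The objective functionals at time $t$ are
$$\begin{aligned}
J_1(t,x(t);u,v)&=\mathbb E_t\Big[\int_t^T\big(|x|^2_{Q_1}+|u|^2\big)ds+|x(T)|^2_{M_1}\Big],\\
J_2(t,x(t);u,v)&=\mathbb E_t\Big[\int_t^T\big(|x|^2_{Q_2}+|v|^2\big)ds+|x(T)|^2_{M_2}\Big].
\end{aligned}\tag{2}$$
All matrices are constant, and $Q_i,M_i\ge0$. Thus the standing assumptions of [1] hold.

The follower faces a standard strictly convex problem, and the equilibrium condition in [1, Proposition 1] is its optimality condition. The follower's equilibrium control from $(t,x(t))$ is therefore the unique minimizer of $J_2$, denoted by $\alpha[u]$. In this setting, [1, Definition 2] takes the following form.

**Definition 1:** Let $x$ be the state generated by $(u,\alpha[u])$. This pair is a *time-consistent open-loop Stackelberg equilibrium*, or simply an *equilibrium*, if for almost every $t$ and every admissible $\delta$,
$$\liminf_{\epsilon\downarrow0}\frac1\epsilon\Big(J_1(t,x(t);u^\epsilon,\alpha[u^\epsilon])-J_1(t,x(t);u,\alpha[u])\Big)\ge0,$$
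where $u^\epsilon=u+\delta\mathbf 1_{[t,t+\epsilon)}$ and both responses are computed from $(t,x(t))$. In the stochastic case, the inequality is required almost surely along each sequence $\epsilon\downarrow0$.

Since $\alpha$ is affine, $u\mapsto J_1(0,\xi;u,\alpha[u])$ is a uniformly convex quadratic functional. So the precommitted equilibrium exists and is unique on every horizon. We ask whether one can tell from the matrices that the same is true of the time-consistent equilibrium.

## III. Follower's Equilibrium Control

Put $N_i=B_iB_i^\top$, and let $\tau$ denote the time to go. The classical RDE
$$P'=A^\top P+PA+Q_2-PN_2P,\qquad P(0)=M_2,$$
has a solution for all $\tau\ge0$. Let $H(\tau)=A-N_2P(\tau)$, and let $\Phi(s,t)$ be the transition matrix of $s\mapsto H(T-s)$. By standard LQ theory [4],
$$\begin{aligned}
\alpha[u](s)&=-B_2^\top[P(T-s)x(s)+h(s)],\\
h(s)&=\mathbb E_s\int_s^T\Phi(r,s)^\top P(T-r)B_1u(r)\,dr .
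\end{aligned}\tag{3}$$
In particular, when $u=0$ and $\sigma=0$, the follower's optimal trajectory from $(t,\xi)$ is $\Phi(\cdot,t)\xi$.

We now design the follower's reaction. Consider operators of the form
$$(\mathcal A_Tu)(s)=\int_0^sk(s-r)u(r)\,dr+\sum_{j}\frac{f_j(s)}{q(T)^{K_j}}\int_0^Te^{-\beta_jr}a_j(T-r)u(r)\,dr. \tag{4}$$
The sum is finite, $k$ is a row vector over $\mathcal E$, and each $a_j$ is a row vector over $\mathcal E[\lambda]$. The functions $f_j\in\mathcal E$ satisfy $f_j(0)=0$, and the integers $\beta_j,K_j$ satisfy $2\beta_j>K_j\ge0$. The kernel of $\mathcal A_\tau$ at $r=0$ is
$$\kappa(s,\tau)=k(s)+\sum_j f_j(s)\,\frac{a_j(\tau)}{q(\tau)^{K_j}} . \tag{5}$$

**Proposition 1:** Given (4), there are rational $A,B_1,B_2,c,x_0$, independent of $\lambda$, and a matrix $M_2(\lambda)\ge0$ over $\mathbb Q[\lambda]$, such that the following hold for $Q_2=0$, $\sigma=0$ and every $T$.

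(i) If $\xi=\vartheta x_0$ with $\vartheta\in\mathbb R$ and $v=\alpha[u]$, then $c^\top x=\vartheta+\mathcal A_Tu$.

(ii) $c^\top\Phi(s,t)B_1=\kappa(s-t,T-t)$ for $t\le s\le T$.

*Proof:* For integers $2\beta>K\ge0$,
$$2\beta q^K+(q^K)'=1+\big[(2\beta-K)q^K-1\big]+K(1+\tau)^2q^{K-1}.$$
The bracket and the nonnegative powers of $q$ are sums of even powers of $\tau$ with nonnegative integer coefficients. Hence there is a vector $\gamma_j$ of integer polynomials, with first component $1$, such that $|\gamma_j|^2=2\beta_jq^{K_j}+(q^{K_j})'$. It follows that
$$1+\int_0^Te^{2\beta_j\tau}|\gamma_j(\tau)|^2d\tau=e^{2\beta_jT}q(T)^{K_j}. \tag{6}$$

Let $v=(v_j)_j$, where $v_j$ has the dimension of $\gamma_j$ and first component $v_{j1}$. Take the direct sum of the following systems.

- For each $j$, take a system with scalar output $\omega_j=F_j(\lambda)x$. Its impulse responses are $e^{\beta_j\tau}a_j(\tau)$ from $u$ and $e^{\beta_j\tau}\gamma_j(\tau)^\top$ from $v_j$. We realize the coefficient of each power of $\lambda$ separately, so that $\lambda$ occurs only in $F_j$.
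- Take a system with one scalar output and impulse responses $k$ from $u$ and $-(f_j'+\beta_jf_j)$ from each $v_{j1}$.
- Take one coordinate with zero derivative, and let $x_0$ be its unit vector.

All unlisted impulse responses are zero. Let $c^\top x$ be the output of the second system plus the last coordinate, and set $M_2=\sum_jF_j^\top F_j$.

The follower minimizes $\sum_j[\int_0^T|v_j|^2ds+\omega_j(T)^2]$, which separates over $j$. The optimality condition is
$$v_j(s)=-e^{\beta_j(T-s)}\gamma_j(T-s)\,\omega_j(T).$$
Let $\omega_j^0$ be the value that $\omega_j(T)$ would have for $v=0$. By (6), $\omega_j(T)=e^{-2\beta_jT}q(T)^{-K_j}\omega_j^0$, and so
$$v_{j1}(s)=-e^{-\beta_js}\,\frac{e^{-\beta_jT}\omega_j^0}{q(T)^{K_j}} .$$
Since $f_j(0)=0$, the convolution of $f_j'+\beta_jf_j$ with $e^{-\beta_js}$ is $f_j$. Thus $v_j$ contributes
$$f_j(s)\,q(T)^{-K_j}e^{-\beta_jT}\omega_j^0 \tag{7}$$
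to $c^\top x(s)$.

In case (i), $\omega_j^0=\int_0^Te^{\beta_j(T-r)}a_j(T-r)u(r)\,dr$, and (7) gives (4). For (ii), apply (7) on the horizon $\tau=T-t$, with $u=0$ and initial state $B_1\bar u$ for an arbitrary vector $\bar u$. Then $\omega_j^0=e^{\beta_j\tau}a_j(\tau)\bar u$, and the free motion contributes $k(s-t)\bar u$ to $c^\top x(s)$. This gives (5). ∎

Part (i) describes the effect of a control that the follower foresees. Part (ii) describes the effect of a surprise. The leader's incentives depend only on the second, whereas the trajectory depends on the first.

## IV. Leader's Equilibrium Control

For a general game (1)–(2) and the state $x$ generated by $(u,\alpha[u])$, define
$$y(t)=\mathbb E_t\Big[\int_t^T\Phi(s,t)^\top Q_1x(s)\,ds+\Phi(T,t)^\top M_1x(T)\Big]. \tag{8}$$
Consider also the linear system of $n\times n$ matrices
$$\begin{cases}
X'=-HX+N_1Y+N_2Z, & X(0)=I,\\
Y'=H^\top Y+Q_1X, & Y(0)=M_1,\\
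Z'=H^\top Z-PN_1Y, & Z(0)=0 .
\end{cases}\tag{9}$$
We call $T>0$ a *singular horizon* if $\det X(T)=0$. Let $T^*$ be the first one, with $T^*=\infty$ if there is none. The associated nonsymmetric coupled RDEs are
$$\begin{cases}
\Pi_1'=H^\top\Pi_1+\Pi_1\widehat A+Q_1, & \Pi_1(0)=M_1,\\
\Pi_2'=H^\top\Pi_2+\Pi_2\widehat A-PN_1\Pi_1, & \Pi_2(0)=0,
\end{cases}\tag{10}$$
where $\widehat A=H-N_1\Pi_1-N_2\Pi_2$.

For the deterministic game, (10) is the leader's system in [1, Theorem 3 and Appendix C]. Indeed, for our data the unknowns $\mathcal P(s,t),\mathcal Z(s,t)$ of that system solve the same terminal value problem for every $t$, so they do not depend on $t$. The matrix $\mathcal Z$ and the second block column of $\mathcal P$ solve homogeneous equations with zero terminal values, so they vanish. The equation for the first block column is (10), with $\tau=T-s$.

**Theorem 1:** Consider the game (1)–(2).

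(i) The pair $(u,\alpha[u])$ is an equilibrium if and only if $u=-B_1^\top y$.

(ii) In the deterministic game, every initial state has exactly one equilibrium if $T$ is not singular. If $T$ is singular, there is none for $\xi$ outside the range of $X(T)$, and there are infinitely many for $\xi$ in that range.

(iii) The RDEs (10) are solvable on $[0,T]$ if and only if $T<T^*$. In that case there is exactly one equilibrium for every $\sigma$ and $\xi$, and
$$u(s)=-B_1^\top\Pi_1(T-s)x(s),\qquad v(s)=-B_2^\top(P+\Pi_2)(T-s)x(s).$$

*Proof:* See Appendix A. ∎

Part (i) also holds when $\sigma=0$ and the controls are adapted to a Brownian filtration, as in [1]. By linearity, the mean of such an equilibrium is a deterministic equilibrium. Hence the choice of filtration does not affect existence.

We next show that the singular horizons can be prescribed. Let $\mathcal R=\{f/q^j:f\in\mathcal E,\ j\ge0\}$. Let $\mathcal D$ be the set of components of solutions of
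$$\Psi'=G(\tau)\Psi,\qquad G\text{ a square matrix over }\mathcal R,\quad \Psi(0)\text{ a rational vector}. \tag{11}$$
Direct sums and Kronecker products show that $\mathcal D$ is a $\mathbb Q$-algebra containing $\mathcal R$. Its elements have rational Taylor coefficients at $0$. The following lemma puts them in a normal form, up to a positive factor.

**Lemma 1:** Let $w\in\mathcal D[\lambda]$ satisfy $w(0)=1$ for all $\lambda$. There are $\varrho\in\mathbb Q[\lambda,\tau]$, an integer $K\ge0$, $\Gamma\in\mathbb Q^{d\times d}$, $b\in\mathbb Q^d$, and a vector $\mu$ with $q^K\mu\in\mathcal E[\lambda]^d$, such that $\Delta=\frac12(1+\varrho^2)w$ satisfies $\Delta(0)=1$ and
$$\Delta'(\tau)=(\mathcal I\Delta)(\tau)+\int_0^\tau e^{\theta-\tau}\mu(\theta)^\top(\varphi*\Delta)(\theta)\,d\theta . \tag{12}$$
Here $\varphi$ is defined by $\varphi'=\Gamma\varphi+b$, $\varphi(0)=0$.

*Proof:* See Appendix B. ∎

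Fix these data, and give the leader the controls $u=(u_1,u_2,u_3)\in\mathbb R\times\mathbb R^d\times\mathbb R$. Put
$$\Omega=q^{2K}(I+\mu\mu^\top),\qquad \psi(r)=e^{-(K+1)r}-e^{-(K+2)r}.$$
Then $\Omega$ is a matrix over $\mathcal E[\lambda]$, $\psi(0)=0$ and $\psi'(0)=1$. Define
$$S_T(u)=\frac1{q(T)^{2K}}\int_0^T\Big\{\psi'(r)\,q^{2K}(u_2+\mu u_3)-\psi(r)\big[\Omega'u_2+\Omega(\Gamma u_2+bu_1)\big]\Big\}dr. \tag{13}$$
In the integrand, $u$ is evaluated at $r$, and $q,\mu,\Omega,\Omega'$ are evaluated at $T-r$. Set
$$(\mathcal A_Tu)(s)=\int_0^s\Big[u_1(t)+\int_t^Te^{t-r}u_3(r)\,dr\Big]dt+\varphi(s)^\top S_T(u). \tag{14}$$

This operator has the form (4). For the last term, take the $f_j$ to be the components of $\varphi$, with $K_j=2K$ and $\beta_j\in\{K+1,K+2\}$. The double integral equals
$$\int_0^s(1-e^{s-r})u_3(r)\,dr+(e^s-1)\int_0^Te^{-r}u_3(r)\,dr,$$
and its kernel vanishes at $r=0$. Consequently (5) becomes
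$$\kappa(s,\tau)u=u_1+\varphi(s)^\top u_2+\varphi(s)^\top\mu(\tau)u_3. \tag{15}$$

Apply Proposition 1 to (14), and complete the game by setting $Q_1=cc^\top$ and $M_1=0$. Let $\sigma=0$, $\xi=\vartheta x_0$ and $\eta=c^\top x$. By Theorem 1(i), Proposition 1(ii) and (15), the equilibrium condition is
$$u_1(t)=-\int_t^T\eta(s)\,ds,\quad u_2(t)=-\int_t^T\varphi(s-t)\eta(s)\,ds,\quad u_3(t)=\mu(T-t)^\top u_2(t). \tag{16}$$

For *any* continuous function $\eta$, the control (16) satisfies
$$u_2'=-\Gamma u_2-bu_1,\qquad u_2(T)=0,\qquad q^{2K}(u_2+\mu u_3)=\Omega u_2.$$
The integrand in (13) is then the derivative of $\psi(r)\Omega(T-r)u_2(r)$, which vanishes at both endpoints. Therefore
$$S_T(u)=0. \tag{17}$$
Thus the term $S_T$ puts the time-varying gain $\mu$ into the leader's incentives, but drops out of the equilibrium output. This leads to the realization theorem.

**Theorem 2:** Let $w=w_\lambda\in\mathcal D[\lambda]$ satisfy $w_\lambda(0)=1$ for all $\lambda$. There are rational $A,B_1,B_2,x_0$ and $Q_1\ge0$, independent of $\lambda$, and a matrix $M_2(\lambda)\ge0$ over $\mathbb Q[\lambda]$, such that the game with $Q_2=M_1=0$ has the following properties for every $\lambda$.

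(i) Its singular horizons are exactly the positive zeros of $w_\lambda$. The deterministic game has an equilibrium from $x_0$ if and only if $w_\lambda(T)\ne0$.

(ii) Let $\sigma=\varepsilon x_0$ with $\varepsilon\neq0$, and let $\xi$ be arbitrary. An equilibrium exists if and only if $w_\lambda$ has no zero in $(0,T]$.

*Proof:* We use the game constructed above.

(i) By Proposition 1(i) and (17), the equilibria from $\vartheta x_0$ correspond bijectively to the continuous functions $\eta$ such that
$$\eta(s)=\vartheta+\int_0^s\Big[u_1(t)+\int_t^Te^{t-r}u_3(r)\,dr\Big]dt,$$
with $u$ given by (16). Equivalently, $\eta(0)=\vartheta$ and $\tau\mapsto\eta(T-\tau)$ solves (12).

Equation (12) is a linear Volterra integro-differential equation, so its solutions are the multiples of $\Delta$. Hence the equilibria correspond to
$$\eta(s)=a\,\Delta(T-s),\qquad a\,\Delta(T)=\vartheta. \tag{18}$$
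The functions $\Delta$ and $w_\lambda$ have the same real zeros. Taking $\vartheta=0$ and using Theorem 1(ii) identifies the singular horizons. Taking $\vartheta=1$ gives the statement about $x_0$.

(ii) For $T<T^*$, apply Theorem 1(iii). Suppose that $T\ge T^*$ and that an equilibrium exists. The martingale integrand $\zeta$ of $y$ is square integrable. Appendix A shows that $\zeta(s)=\Pi_1(T-s)\sigma$ for $s>T-T^*$.

For $\tau<T^*$, the vector $-B_1^\top\Pi_1(\tau)x_0$ is the leader's initial control in the deterministic game with horizon $\tau$ and initial state $x_0$. By (16) and (18), its first component is $-(\mathcal I\Delta)(\tau)/\Delta(\tau)$. The function $\Delta$ is smooth, positive on $[0,T^*)$ and zero at $T^*$. So the absolute value of this component is at least a positive multiple of $(T^*-\tau)^{-1}$ near $T^*$. This contradicts the square integrability of $\zeta$. ∎

It remains to choose $w$. Let $\mathcal H\subset\mathbb N$ be the halting set. It is recursively enumerable, and its complement is not.

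**Lemma 2:** There is $w\in\mathcal D[\lambda]$ with $w_\lambda(0)=1$ such that, for $\lambda\in\mathbb N$, the following hold.

(i) If $\lambda\notin\mathcal H$, then $w_\lambda\ge1$ on $[0,\infty)$.

(ii) If $\lambda\in\mathcal H$, then $w_\lambda$ has arbitrarily large zeros.

*Proof:* See Appendix C. ∎

Applying Theorem 2 to this function, together with Theorem 1(iii), proves the main result.

**Theorem 3:** There are fixed rational matrices $A,B_1,B_2$ and $Q_1\ge0$, a rational vector $x_0$, and a matrix $M_2(\lambda)\ge0$ over $\mathbb Q[\lambda]$, such that the game (1)–(2) with $Q_2=M_1=0$ behaves as follows for $\lambda\in\mathbb N$.

(i) If $\lambda\notin\mathcal H$, the RDEs (10) are solvable on $[0,\infty)$. There is exactly one equilibrium for every $T$, $\xi$ and $\sigma$.

(ii) If $\lambda\in\mathcal H$, the solution of (10) has a finite escape time $T^*$. The deterministic game has no equilibrium from $x_0$ for an unbounded set of horizons. For $\sigma=\varepsilon x_0$ with $\varepsilon\ne0$, there is no equilibrium for any $T\ge T^*$ and any initial state.

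**Corollary 1:** For deterministic games (1)–(2) with rational matrices of one fixed, sufficiently large size, each of the following properties is undecidable:

(a) an equilibrium exists for every initial state and every horizon;

(b) an equilibrium exists for every initial state on all sufficiently long horizons;

(c) the RDEs of [1] are solvable on every horizon.

For each property, the set of games that have it is not even recursively enumerable. Moreover, no computable function of the matrices bounds $T^*$ whenever $T^*$ is finite.

*Proof:* In the family of Theorem 3, each property is equivalent to $\lambda\notin\mathcal H$. For (c), note that the follower's RDEs in [1] reduce to the classical equation for $P$.

Suppose that a computable bound $L(\lambda)$ existed. The minimum of $w_\lambda$ on $[0,L(\lambda)]$ would be at least $1$ for $\lambda\notin\mathcal H$ and at most $0$ for $\lambda\in\mathcal H$. Since $w_\lambda$ is an explicit elementary function, this minimum can be computed to within $1/3$. That would decide $\mathcal H$. ∎

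In particular, any sound system of finite, machine-checkable certificates for global solvability must miss some globally solvable games.

## V. Examples

Theorem 2 also gives time-invariant games whose singular horizons are known in closed form.

*Case I: $w(\tau)=1-\tau$.* The deterministic game has a unique equilibrium on every horizon except $T=1$. By (18), the leader's equilibrium cost from $x_0$ is at least
$$\Delta(T)^{-2}\int_0^T\Delta(\tau)^2d\tau,$$
which tends to infinity as $T\to1$. Committing to $u=0$ would cost only $T$. With noise $\varepsilon x_0\,dW$, $\varepsilon\ne0$, an equilibrium exists exactly for $T<1$.

*Case II: $w(\tau)=\cos(e^\tau-1)$.* Together with $\sin(e^\tau-1)$, this function solves a system (11). The singular horizons are
$$T_j=\log\big(1+(j+\tfrac12)\pi\big),\qquad j=0,1,2,\dots,$$
so $[0,T]$ contains $e^T/\pi+O(1)$ of them.

Case II cannot occur for the open-loop Nash equilibrium of a time-invariant LQ game. The corresponding determinant [14] is a nonzero entire function of exponential type, and by Jensen's formula it has only $O(T)$ zeros in $[0,T]$. The difference comes from the follower's time-varying Riccati solution, which enters the leader's system (9) as a coefficient.

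## VI. Conclusions

We have shown that existence of the time-consistent open-loop Stackelberg equilibrium on all horizons, and global solvability of its RDEs, are undecidable already for deterministic time-invariant LQ games with semidefinite state weights. In the same games, the follower's problem is classical and the precommitted equilibrium always exists. The difficulty is created by requiring the leader to be time consistent.

Three questions remain open. We have not estimated the smallest dimension for which Corollary 1 holds. Our construction does not cover games with $(A,B_2)$ stabilizable and $(Q_2,A)$ detectable, where $P(\tau)$ converges exponentially. Finally, it does not settle decidability on one prescribed horizon.

## Appendix A: Proof of Theorem 1

(i) Fix $t$ and $\delta$, and put $d_\epsilon=\mathbb E_t\int_t^{t+\epsilon}|\delta|^2ds$. This tends to $0$ almost surely. Let $\tilde h,\tilde x$ be the changes in $h,x$ caused by replacing $u$ with $u^\epsilon$ on $[t,T]$. By (3), $\tilde h$ vanishes after $t+\epsilon$, and
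$$\tilde x'=H(T-s)\tilde x+B_1\delta\mathbf 1_{[t,t+\epsilon)}-N_2\tilde h,\qquad\tilde x(t)=0 .$$
The Cauchy–Schwarz inequality gives
$$\mathbb E_t\int_t^T|\tilde h|^2ds\le C\epsilon^2d_\epsilon,\qquad \mathbb E_t\sup_{[t,T]}|\tilde x|^2\le C\epsilon\, d_\epsilon .$$
By (8) and Fubini's theorem,
$$\mathbb E_t\Big[\int_t^T\langle Q_1x,\tilde x\rangle ds+\langle M_1x(T),\tilde x(T)\rangle\Big]=\mathbb E_t\int_t^{t+\epsilon}\langle y,B_1\delta-N_2\tilde h\rangle ds .$$
The term containing $\tilde h$ is $O(\epsilon d_\epsilon^{1/2})$, and the terms quadratic in $\tilde x$ are $O(\epsilon d_\epsilon)$. With $g=u+B_1^\top y$, the change in $J_1$ is therefore
$$\mathbb E_t\int_t^{t+\epsilon}\big(2\langle g,\delta\rangle+|\delta|^2\big)ds+o(\epsilon).$$

If $g=0$, Definition 1 holds. Conversely, at an equilibrium the choice $\delta=-g$ gives $\epsilon^{-1}\mathbb E_t\int_t^{t+\epsilon}|g|^2ds\to0$ for almost every $t$. By Lebesgue's differentiation theorem for Bochner integrals, the same quantity converges in $L^1$ to $|g(t)|^2$ for almost every $t$. Hence $g=0$.

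By (i), (3), (8) and martingale representation, the equilibria correspond bijectively to the square-integrable adapted solutions of
$$\begin{cases}
dx=(Hx-N_1y-N_2h)\,ds+\sigma\,dW, & x(0)=\xi,\\
dy=-(H^\top y+Q_1x)\,ds+\zeta\,dW, & y(T)=M_1x(T),\\
dh=-(H^\top h-PN_1y)\,ds+l\,dW, & h(T)=0,
\end{cases}\tag{A.1}$$
where $H$ and $P$ are evaluated at $T-s$.

(ii) In the deterministic game, the differential equations and terminal conditions in (A.1) say that
$$x(s)=X(T-s)x(T),\qquad y(s)=Y(T-s)x(T),\qquad h(s)=Z(T-s)x(T).$$
The only remaining condition is $X(T)x(T)=\xi$.

(iii) If $X$ is invertible on $[0,T]$, then $\Pi_1=YX^{-1}$ and $\Pi_2=ZX^{-1}$ solve (10). Conversely, given a solution of (10), let $X'=-\widehat AX$ with $X(0)=I$. Then $X$ is invertible, and $(X,\Pi_1X,\Pi_2X)$ solves (9).

Now let $T$ be arbitrary and consider a solution of (A.1). On any interval $[t,T]$ with $T-t<T^*$, Itô's formula shows that $(y-\Pi_1x,\ h-\Pi_2x)$ solves a homogeneous linear backward equation with bounded coefficients and zero terminal value. Its martingale integrand is $(\zeta-\Pi_1\sigma,\ l-\Pi_2\sigma)$. Hence, on $[t,T]$,
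$$y=\Pi_1x,\qquad h=\Pi_2x,\qquad\zeta=\Pi_1\sigma .$$
If $T<T^*$, it follows that $dx=\widehat A(T-s)x\,ds+\sigma\,dW$, which proves uniqueness. The solution of this equation, with $y=\Pi_1x$ and $h=\Pi_2x$, solves (A.1), which proves existence. ∎

## Appendix B: Proof of Lemma 1

*Step 1: Normalization.* Let $\varrho$ be the cubic Taylor polynomial at $0$ of $(2\cosh\tau/w-1)^{1/2}$. Since $w(0)=1$, its coefficients lie in $\mathbb Q[\lambda]$. Then $\Delta=\frac12(1+\varrho^2)w$ belongs to $\mathcal D[\lambda]$ and equals $\cosh\tau+O(\tau^4)$. Put
$$g_0=\Delta'-\mathcal I\Delta,\qquad g=g_0'+g_0.$$
We have $g_0=O(\tau^3)$. Thus $g(0)=g'(0)=0$ and $g_0(\tau)=\int_0^\tau e^{\theta-\tau}g(\theta)\,d\theta$. It remains to write $g=\mu^\top(\varphi*\Delta)$.

*Step 2: A scalar differential equation.* Write $\Delta=\sum_{i=0}^{i_0}\lambda^i\Delta_i$. The $\Delta_i$ are components of one solution $\Psi$ of a system (11). The entries of $G$ lie in the $\mathbb Q$-algebra $\mathcal R_0$ generated by $\tau$, $1/q$ and the entries of one matrix $e^{\Lambda\tau}$. This algebra is closed under differentiation, and it is Noetherian by Hilbert's basis theorem.

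The $\mathcal R_0$-module $\mathcal M$ generated by the components of $\Psi$ is closed under differentiation. Hence all derivatives of the vector $(\Delta_i)_i$ lie in the Noetherian module $\mathcal M^{i_0+1}$. One of them, of some order $m\ge1$, is an $\mathcal R_0$-linear combination of the preceding ones. Clearing denominators and using Leibniz's rule, we obtain
$$\sum_{j=0}^m(b_j\Delta)^{(j)}=0,\qquad b_j\in\mathcal E,\quad b_m=q^N, \tag{B.1}$$
for some integer $N\ge0$.

*Step 3: Expressing the constant function through $\Delta$.* Let $\mathcal N$ consist of the functions
$$a(\tau)\Delta(\tau)+\int_0^\tau V(\tau,\theta)\Delta(\theta)\,d\theta, \tag{B.2}$$
where $a\in\mathcal E[\lambda]$ and $V$ is a finite sum of products $f_1(\tau)f_2(\theta)$ with $f_1,f_2\in\mathcal E[\lambda]$. This is an $\mathcal E[\lambda]$-module.

Applying $\mathcal I$ to (B.2) gives an expression of the same form, with no first term and with kernel $a(\theta)+\int_\theta^\tau V(r,\theta)\,dr$. Thus $\mathcal I\mathcal N\subset\mathcal N$. Applying $\mathcal I$ again shows that every element of $\mathcal I^2\mathcal N$ has a representation (B.2) with
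$$a=0,\qquad V(\tau,\tau)=0. \tag{B.3}$$

Consider
$$p=\sum_{j=0}^m\mathcal I^{m-j}(b_j\Delta)\in\mathcal N. \tag{B.4}$$
By (B.1), $p$ is a polynomial in $\tau$ of degree less than $m$. Its coefficients lie in $\mathbb Q[\lambda]$, and $p(0)=1$.

The Hilbert matrix is invertible, so there is a rational polynomial $\ell(s)=\sum_{i<m}\ell_is^i$ with $\int_0^1\ell(s)\,ds=1$ and $\int_0^1\ell(s)s^j\,ds=0$ for $0<j<m$. Then
$$\sum_{i<m}\ell_i\,\tau^{m-1-i}\,\mathcal I(\tau^ip)=\tau^m\int_0^1\ell(s)p(\tau s)\,ds=\tau^m,$$
so $\tau^m\in\mathcal N$. In $\mathbb Q[\lambda,\tau]$, the polynomial $(1-p)^m$ is a multiple of $\tau^m$, and $1-(1-p)^m$ is a multiple of $p$. Adding them gives $1\in\mathcal N$. Hence $\mathcal E[\lambda]\subset\mathcal N$.

*Step 4: The kernel.* Differentiating (B.4) and using $p'\in\mathcal N$ gives $q^N\Delta'\in\mathcal N$. Differentiating (B.2) then shows that $q^Nf'\in\mathcal N$ for every $f\in\mathcal N$. So $\bigcup_jq^{-j}\mathcal N$ is closed under differentiation, and it contains $g,g',g''$.

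For $K$ large enough, therefore, $(q^Kg)''\in\mathcal N$. Since $g(0)=g'(0)=0$, we have $q^Kg=\mathcal I^2(q^Kg)''$. By (B.3),
$$q(\tau)^Kg(\tau)=\int_0^\tau V(\tau,\theta)\Delta(\theta)\,d\theta,\qquad V(\tau,\tau)=0 .$$
The identity $e^{\Lambda(\tau-s)}=e^{\Lambda\tau}e^{-\Lambda s}$ lets us write $V(\tau,\tau-s)=\tilde\mu(\tau)^\top e^{\Gamma s}b_0$, with $\Gamma,b_0$ rational and $\tilde\mu\in\mathcal E[\lambda]^d$. This expression vanishes at $s=0$. It therefore equals $\tilde\mu(\tau)^\top\varphi(s)$, where $\varphi(s)=(e^{\Gamma s}-I)b_0$. Taking $b=\Gamma b_0$ and $\mu=\tilde\mu/q^K$ completes the proof. ∎

## Appendix C: Proof of Lemma 2

The Davis–Putnam–Robinson–Matiyasevich theorem [20] provides a polynomial $p$ with integer coefficients such that, for $\lambda\in\mathbb N$,
$$\lambda\in\mathcal H\iff p(\lambda,n_1,\dots,n_\ell)=0\text{ for some }(n_1,\dots,n_\ell)\in\mathbb Z^\ell .$$

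*Step 1: Real unknowns.* Put $\nu=\ell+2$. For $z=(z_0,\dots,z_{\ell+1})\in\mathbb R^\nu$, write $\bar z=(z_1,\dots,z_\ell)$. Choose an integer $C_0$ so large that $L=C_0(1+\lambda^2+|\bar z|^2)^{\deg p}$ is a Lipschitz constant for $p(\lambda,\cdot)$ on the unit cube centered at $\bar z$, for all $\lambda$ and $\bar z$. Define
$$F(\lambda,z)=\big(2(z_0-3)^2+2z_{\ell+1}^2-1\big)^2+2p(\lambda,\bar z)^2+4L^2\sum_{i=1}^\ell\big[\sin^2(z_0z_i)+z_i^2\sin^2z_0\big].$$

If $\lambda\in\mathcal H$, then $F(\lambda,\cdot)$ has a zero. To obtain one, take $\bar z$ to be an integer solution, take $z_0=\pi$, and choose $z_{\ell+1}$ to annihilate the first term.

Conversely, suppose that $F(\lambda,z)<1$. Then $|z_0-3|<1$, and hence $|z_0-\pi|\le2|\sin z_0|$. If $n_i$ is an integer nearest to $z_i$, then
$$|z_i-n_i|\le\tfrac12|\sin\pi z_i|\le\tfrac12|\sin(z_0z_i)|+|z_i\sin z_0| .$$
With $\bar n=(n_1,\dots,n_\ell)$, it follows that
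$$p(\lambda,\bar n)^2\le2p(\lambda,\bar z)^2+2L^2|\bar z-\bar n|^2\le F(\lambda,z)<1 .$$
So $p(\lambda,\bar n)=0$. Thus $F(\lambda,\cdot)\ge1$ whenever $\lambda\notin\mathcal H$.

*Step 2: A dense curve.* Let $\omega=(\omega_0,\dots,\omega_{\ell+1})$ consist of the square roots of $\nu$ distinct primes. Put $\gamma=2^\nu$, $k=16(\nu+\gamma)$ and $\rho=q^{1/k}$, and define
$$z_j(\tau)=\rho(\tau)\,\frac{\sin\omega_j\tau}{\omega_j}.$$
We claim that every $z^*\in\mathbb R^\nu$ is a limit point of $z(\tau)$ as $\tau\to\infty$.

For $m\in\mathbb Z^\nu\setminus\{0\}$, the number $m\cdot\omega$ is a nonzero algebraic integer of degree at most $\gamma$, and its conjugates are $O(|m|)$. Its norm is a nonzero integer, so $|m\cdot\omega|\ge c_1|m|^{-\gamma}$ for some $c_1>0$.

Let $\chi\ge0$ be a nonzero smooth function supported in the unit ball of $\mathbb R^\nu$. For $\theta^*\in\mathbb R^\nu$ and $0<\epsilon<1$, let $\chi_\epsilon$ be the $2\pi$-periodization of $\chi((\theta-\theta^*)/\epsilon)$. Its mean is $c_2\epsilon^\nu$ with $c_2>0$, and its Fourier coefficients satisfy
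$$|\widehat\chi_\epsilon(m)|\le C\epsilon^\nu(1+\epsilon|m|)^{-\nu-\gamma-1}.$$
Therefore, uniformly in $\theta^*$,
$$\int_S^{S+\sqrt S}\chi_\epsilon(\omega\tau)\,d\tau\ \ge\ c_2\epsilon^\nu\sqrt S-\sum_{m\ne0}\frac{2|\widehat\chi_\epsilon(m)|}{|m\cdot\omega|}\ \ge\ c_2\epsilon^\nu\sqrt S-C'\epsilon^{-\gamma}.$$

Take $\epsilon=S^{-4/k}$ and $\theta_j^*=\omega_jz_j^*/\rho(S)$. Since $\epsilon^{\nu+\gamma}\sqrt S=S^{1/4}$, the integral is positive for large $S$. Hence there is $\tau_S\in[S,S+\sqrt S]$ such that $\omega\tau_S$ is within $\epsilon$ of $\theta^*$ modulo $2\pi$. As $S\to\infty$,
$$\rho(S)\to\infty,\qquad\rho(\tau_S)/\rho(S)\to1,\qquad\rho(S)\epsilon\to0.$$
These limits give $z(\tau_S)\to z^*$, which proves the claim.

*Step 3: Membership in $\mathcal D[\lambda]$.* The function $\sin(\omega_j\tau)/\omega_j$ solves $f''=-\omega_j^2f$, $f(0)=0$, $f'(0)=1$, so it lies in $\mathcal E$. Also $\rho'=2\tau\rho/(kq)$ and $\rho(0)=1$. Hence $z_j\in\mathcal D$.

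Each argument of a sine in $F(\lambda,z(\tau))$ has the form $\Theta=\rho^af$, with $a\in\{1,2\}$, $f\in\mathcal E$ and $f(0)=0$. We have $\Theta'\in\rho^a\mathcal R$ and $\rho^k=q$. So the $2k$ functions
$$\rho^i\sin\Theta,\qquad\rho^i\cos\Theta,\qquad0\le i<k,$$
solve a linear system over $\mathcal R$, with initial values $0$ and $1$. Thus $\sin\Theta\in\mathcal D$. Since $\mathcal D$ is an algebra,
$$w_\lambda(\tau)=1+\tau^2\big(2F(\lambda,z(\tau))-1\big)$$
belongs to $\mathcal D[\lambda]$, and $w_\lambda(0)=1$.

If $\lambda\notin\mathcal H$, Step 1 gives $w_\lambda\ge1$. If $\lambda\in\mathcal H$, Step 2 gives two sequences of times tending to infinity. Along the first, $z(\tau)$ converges to a zero of $F(\lambda,\cdot)$, so $w_\lambda\to-\infty$. Along the second, $z(\tau)\to0$; since $F(\lambda,0)\ge17^2$, we have $w_\lambda\to+\infty$. Hence $w_\lambda$ has arbitrarily large zeros. ∎
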